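\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dir}{dir}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Decentralized Stochastic Bilevel Optimization with Optimal Sample Complexity under Heavy-Tailed Gradient and Hessian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

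\begin{abstract}
Bilevel optimization underlies hyperparameter tuning, meta learning and reinforcement learning. Many algorithms now solve it over decentralized networks using three stochastic oracles: upper level gradients, lower level gradients and Hessian-vector products. However, it has been unclear how much each oracle contributes to the cost once variances may be infinite. In this paper we determine the sample complexity when the three oracles have bounded moments of arbitrary orders $\nu_f,\nu_g,\nu_h\in(1,2]$. Our upper and lower bounds match, without logarithmic gaps, in the accuracy $\eps$, the three noise levels and the confidence level. The algorithm has linear speedup, needs no bound on gradient heterogeneity, and uses $\cO(\eps^{-2})$ rounds of vector communication. In particular, the finite-variance complexity $\cO(\eps^{-4})$ is attainable if and only if $\nu_f=\nu_h=2$ and $\nu_g\ge 4/3$.
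\end{abstract}

\section{Introduction}
In a bilevel problem, the objective depends on the solution of a second optimization problem. When the data of both levels are spread over $n$ agents that talk only to their neighbors, one arrives at decentralized stochastic bilevel optimization (DSBO):
\begin{equation}\label{eq:dsbo}
\min_{x\in\R^p}\ \Phi(x)=f(x,y^*(x))\quad\text{s.t.}\quad y^*(x)=\argmin_{y\in\R^q}g(x,y),\qquad f=\frac1n\sum_{i=1}^nf_i,\quad g=\frac1n\sum_{i=1}^ng_i .
\end{equation}
The function $g$ is strongly convex in $y$, while $\Phi$ may be nonconvex. Agent $i$ sees $f_i=\E[f_i(\cdot;\phi)]$ and $g_i=\E[g_i(\cdot;\xi)]$ only through derivatives of random samples.

\citet[Theorem 3.3]{chen23} showed that \eqref{eq:dsbo} can be solved without forming any matrix. Their algorithm MA-DSBO reaches $\E\|\nabla\Phi\|^2\le\eps^2$ with $\cO(\eps^{-4}\log\frac1\eps)$ samples per agent and as many communication rounds (their $\epsilon$ is our $\eps^2$). It assumes bounded gradient heterogeneity and bounded variances. Later work removed the logarithm and the heterogeneity bound and obtained linear speedup \citep{kong24,zhu24}, but kept the variance assumption. That assumption is doubtful for modern models, whose gradient noise is often heavy-tailed \citep{zhang20}. Nor is there a reason for the three oracles to have the same tails. In least squares, for instance, the responses enter the gradient but not the Hessian. We therefore ask for the exact cost of DSBO when each oracle has its own moment order.

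\subsection{Our contributions}
\begin{itemize}
\item We design an algorithm, NT-DSBO, that works for any three moment orders in $(1,2]$ and any heterogeneity (Theorem~\ref{thm:upper}). Its sample complexity has linear speedup and does not depend on the network. The number of rounds does not depend on the noise, and high confidence adds only an additive term to the expected cost.
\item We prove a matching lower bound for all randomized algorithms, including centralized ones (Theorem~\ref{thm:lower}). The main new ingredient is a hard instance with two length scales, which captures the cost of following $y^*(x)$ along the optimization path.
\item We obtain the optimal exponent of $\eps^{-1}$ for every triple of moment orders (Corollary~\ref{cor:exponent}). For example, $\cO(\eps^{-2}+n^{-1}\eps^{-4})$ samples per agent suffice even if the lower level gradient has only a moment of order $4/3$, and this order cannot be lowered.
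\end{itemize}

\subsection{Related work}
\textbf{Bilevel optimization.} Non-asymptotic analysis began with \citet{gw18}. With finite variances and Hessian-vector products, the complexity is of order $\eps^{-4}$ \citep{ji21,dagreou22}. With gradients alone, \citet{gu26} proved a lower bound of order $\eps^{-6}$; see also \citet{pan26}. The dependence on the condition number is studied by \citet{cjz25}, and we do not optimize it here.

\textbf{Heavy-tailed noise.} For single-level problems with moment order $\nu$, the optimal exponent is $2+\nu/(\nu-1)$ \citep{zhang20}. Normalized steps attain it \citep{hubler25,liuzhou25}, also over networks \citep{yu26,wang26}. \citet{sadiev25} and \citet{fradin25} add heavy-tailed Hessians, and the latter allow different orders for gradients and Hessians. In that setting the Hessian is an optional aid, whereas in \eqref{eq:dsbo} it is part of $\nabla\Phi$. For single-agent bilevel problems with one common order, \citet{liuluo25} give a first-order method and a first-order lower bound with the single-level exponent, and \citet{li26} study a two-timescale method with Huber-type updates.

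\textbf{Decentralized stochastic bilevel optimization.} \citet{yang22} obtain linear speedup by communicating matrices. D-SOBA \citep{kong24} and SPARKLE \citep{zhu24} do so with vectors. Variance reduction gives faster rates if the individual samples are smooth \citep{zhang23}, which we do not assume. The closest heavy-tailed result is D-NSVRGDA \citep{zhang25}. It is Hessian-free and allows a Polyak--\L ojasiewicz lower level, but it needs smooth samples and has a larger exponent. Table~\ref{tab} compares these methods. To our knowledge, no earlier work gives matching bilevel bounds for distinct moment orders, even when $n=1$.

\textbf{Notation.} We write $w=(x,y)$ and $\theta=(x,y,z)$, and superscripts $x,y,z$ select blocks. Norms are Euclidean for vectors and operator norms for matrices and higher derivatives. A bar denotes the average over agents. We set $\dir(v)=v/\|v\|$ and $\dir(0)=0$.

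\begin{table}[t]
\caption{Leading terms as $\eps\to0$, with network factors omitted. The last three rows take a common moment order $\nu$ and $a=\nu/(\nu-1)$. Distinct orders are covered by Corollary~\ref{cor:exponent}. HVP indicates the use of Hessian-vector products.}\label{tab}
\centering\small
\begin{tabular}{lccccl}
\toprule
Algorithm & Order & Samples per agent & Rounds & HVP & Restriction\\
\midrule
MA-DSBO & $2$ & $\tilde\cO(\eps^{-4})$ & $\tilde\cO(\eps^{-4})$ & Yes & bounded heterogeneity\\
SPARKLE & $2$ & $\cO(n^{-1}\eps^{-4})$ & $\cO(n^{-1}\eps^{-4})$ & Yes & \\
\citet{liuluo25} & $(1,2]$ & $\tilde\cO(\eps^{-2-2a})$ & -- & No & $n=1$\\
D-NSVRGDA & $(1,2]$ & $\cO(n^{-1}\eps^{-5a/2})$ & $\cO(n^{-1}\eps^{-5a/2})$ & No & smooth samples\\
NT-DSBO & $(1,2]$ & $\cO(n^{-1}\eps^{-2-a})$ & $\cO(\eps^{-2})$ & Yes & \\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}
We make three assumptions.

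\begin{assumption}[Smoothness]\label{as:smooth}
The maps $f_i,\nabla f_i,\nabla g_i,\nabla^2g_i$ are Lipschitz with positive constants $L_{f,0},L_{f,1},L_{g,1},L_{g,2}$, and the average $g$ is $\mu_g$-strongly convex in $y$. Both $\Phi(0)-\inf\Phi$ and $\frac1n\sum_i\|\nabla_yg_i(0,0)\|$ are at most $\Delta$, where $\Delta>0$.
\end{assumption}
The last condition concerns only the starting point. Elsewhere the local gradients may differ by unbounded amounts.

\begin{assumption}[Network topology]\label{as:net}
The matrix $W$ is symmetric and doubly stochastic, and its off-diagonal support is the communication graph. Moreover, $\rho:=\|W-\frac1n\mathbf 1\mathbf 1^\top\|<1$.
\end{assumption}
In one round, each agent sends $\cO(p+q)$ numbers to its neighbors. We put $\tau=\lceil\log(4n^2)/\sqrt{1-\rho}\,\rceil$.

\begin{assumption}[Bounded moments]\label{as:noise}
Each oracle call uses a fresh independent sample and is unbiased. There are $\nu_f,\nu_g,\nu_h\in(1,2]$ and $\sigma_f,\sigma_g,\sigma_h>0$ such that, for all $i$ and all $w,v\in\R^{p+q}$,
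\begin{gather*}
\E\|\nabla f_i(w;\phi)-\nabla f_i(w)\|^{\nu_f}\le\sigma_f^{\nu_f},\qquad
\E\|\nabla g_i(w;\xi)-\nabla g_i(w)\|^{\nu_g}\le\sigma_g^{\nu_g},\\
\E\|\nabla^2g_i(w;\xi)v-\nabla^2g_i(w)v\|^{\nu_h}\le\sigma_h^{\nu_h}\|v\|^{\nu_h}.
\end{gather*}
\end{assumption}
The hypotheses of \citet{chen23}, whose proof also uses $\inf\Phi>-\infty$, imply ours with $\nu_f=\nu_g=\nu_h=2$. We denote the conjugate exponents by
\[
a=\frac{\nu_f}{\nu_f-1},\qquad b=\frac{\nu_g}{\nu_g-1},\qquad c=\frac{\nu_h}{\nu_h-1}.
\]
Throughout, $C$ and the constants in $\cO,\Omega,\Theta$ depend only on the moment orders and on the constants of Assumption~\ref{as:smooth}. They do not depend on $n$, $W$, the dimensions, the accuracy or the confidence level. They do not depend on the noise levels either, except where we say that these are fixed.

\section{DSBO Algorithm with Optimal Sample Complexity}
Our starting point is the implicit formula for the hypergradient.
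\begin{lemma}[\citealp{gw18}]\label{lem:hyper}
Under Assumption~\ref{as:smooth}, $y^*$ is $L_{g,1}/\mu_g$-Lipschitz and
\[
\nabla\Phi(x)=\nabla_xf-\nabla^2_{xy}g\,z^*(x),\qquad z^*(x)=(\nabla_y^2g)^{-1}\nabla_yf,
\]
with all derivatives taken at $(x,y^*(x))$.
\end{lemma}

\subsection{Main challenge}
A descent method takes about $\eps^{-2}$ steps of length $\eps$. At each step it needs $\nabla f$, a product with $\nabla^2g$, and $\nabla_yg$, all to accuracy $\eps$. The relevant sample sizes, counted over the whole network, are
\begin{equation}\label{eq:N}
N_f=\Big(\frac{\sigma_f}{\eps}\Big)^a,\quad N_g=\Big(\frac{\sigma_g}{\eps}\Big)^b,\quad N_h=\Big(\frac{\sigma_h}{\eps}\Big)^c,\quad N_d=\Big(\frac{\sigma_g}{\eps^2}\Big)^b,\quad N_t=\sigma_hN_g^{1/\nu_h}.
\end{equation}
The first three are the costs of averaging each oracle. The fourth is the cost of replacing a Hessian-vector product by a difference of gradients. The fifth is the cost per step of transporting an old estimate of $\nabla_yg$ along the path, as described below.

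Two difficulties arise. First, the usual analyses control mean squared errors of $y$ and $z$ through variances, which may now be infinite. Second, paying $N_g$ at every step is wasteful when $\nabla g$ is the worst oracle, and it is not evident how much of this cost can be avoided.

\subsection{Local residual oracle}
Following \citet{dagreou22}, we update $x$, $y$ and $z$ together. Let $\Pi$ be the projection onto the centered ball of radius $L_{f,0}/\mu_g$, which contains every $z^*(x)$. Define $D=\frac1n\sum_iD_i$, where
\begin{equation}\label{eq:D}
D_i(\theta)=\Big(\nabla_xf_i-\nabla^2_{xy}g_i\,\Pi z,\quad \nabla_yg_i,\quad \nabla^2_yg_i\,\Pi z-\nabla_yf_i+L_{g,1}(z-\Pi z)\Big).
\end{equation}
The last block is a normal map in the sense of \citet{robinson92}. With it, $D_i$ is globally Lipschitz and its noise has uniformly bounded moments, although the iterates are never projected.

Algorithm~\ref{alg:oracle} estimates $D_i$. Given a stepsize $\eta\in(0,1]$, let $\hat N_\bullet$ be the quantities \eqref{eq:N} with $\eta$ in place of $\eps$, and set
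\[
K=\lceil\eta^{-2}\rceil,\qquad m=\min\big\{K,\max\{1,\lfloor\hat N_g^{1/c}/\sigma_h\rfloor\}\big\}.
\]
The block $\nabla_yg_i$ is sampled directly once every $m$ steps. In between, it is transported by integrating the Hessian along the agent's own path. \citet{arjevani20} used this device for single-level problems.

\begin{algorithm}[ht]
\caption{Local residual oracle of agent $i$ at step $k$}\label{alg:oracle}
\begin{algorithmic}[1]
\STATE Write $\theta_{i,k}=(w,z)$ and $v=(0,\Pi z)$. Let $F$ be the mean of $\lceil\hat N_f/n\rceil$ samples of $\nabla f_i(w;\phi)$.
\STATE If $\hat N_h\le\hat N_d$, let $H$ be the mean of $\lceil\hat N_h/n\rceil$ samples of $\nabla^2g_i(w;\xi)v$. Otherwise, let $H$ be the mean of $\lceil\hat N_d/n\rceil$ samples of $[\nabla g_i(w+\eta v;\xi)-\nabla g_i(w;\xi')]/\eta$.
\IF{$m$ divides $k$}
\STATE Let $s^y_{i,k}$ be the mean of $\lceil\hat N_g/n\rceil$ samples of $\nabla_yg_i(w;\xi)$.
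\ELSE
\STATE Put $v'=w_{i,k}-w_{i,k-1}$. Let $s^y_{i,k}$ be $s^y_{i,k-1}$ plus the mean of $\lceil\hat N_g/(mn)\rceil$ samples of $[\nabla^2g_i(w_{i,k-1}+Uv';\xi)v']^y$, each with a fresh $U$ uniform on $[0,1]$.
\ENDIF
\STATE \textbf{Output:} $s_{i,k}=\big(F^x-H^x,\ s^y_{i,k},\ H^y-F^y+L_{g,1}(z-\Pi z)\big)$.
\end{algorithmic}
\end{algorithm}

\subsection{Decentralized Stochastic Bilevel Optimization}
Algorithm~\ref{alg:main}, which we call NT-DSBO (normalized and transported), combines this oracle with gradient tracking and blockwise normalization, as in \citet{yu26} and \citet{zhang25}. It mixes with the Chebyshev gossip matrix $M=T_\tau(W/\rho)/T_\tau(1/\rho)$, where $T_\tau$ is the Chebyshev polynomial of degree $\tau$ \citep{scaman17}. If $\rho=0$ we take $M=W$. One multiplication by $M$ takes at most $\tau$ rounds.

\begin{algorithm}[ht]
\caption{One run of NT-DSBO}\label{alg:main}
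\begin{algorithmic}[1]
\STATE \textbf{Input:} $\eta,\alpha\in(0,1]$, and $\theta_{i,0}=d_{i,-1}=s_{i,-1}=0$.
\FOR{$k=0,\dots,K-1$, on every agent $i$}
\STATE Compute $s_{i,k}$ by Algorithm~\ref{alg:oracle}.
\STATE $d_{i,k}=\sum_jM_{ij}(d_{j,k-1}+s_{j,k}-s_{j,k-1})$.
\STATE $\theta_{i,k+1}=\sum_jM_{ij}\big[\theta_{j,k}-\eta\big(\alpha\dir(d^x_{j,k}),\dir(d^y_{j,k}),\dir(d^z_{j,k})\big)\big]$.
\ENDFOR
\STATE \textbf{Output:} $\theta_{1,k}$ for an independent uniform $k\in\{0,\dots,K-1\}$, flooded to all agents.
\end{algorithmic}
\end{algorithm}

A small residual $\|D(\theta)\|$ certifies a small hypergradient, so a run can be validated in the spirit of \citet{gl13}. In a \emph{test} of $\theta$, every agent runs Algorithm~\ref{alg:oracle} at $\theta$ with $k=0$ and fresh samples. The results are summed along the tree created by the flood, and the value $\|\bar s\|$ is sent back to all agents. With the constant $C_0$ of Lemma~\ref{lem:run}, we use one of two output rules.
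\begin{itemize}
\item \textbf{Rule A.} Make two independent runs and test each output twice. Return the output whose larger test value is smaller.
\item \textbf{Rule B.} For $j=1,2,\dots$, make a new run and test its output $\lceil8\log(2^j/\delta)\rceil$ times. Return it if more than half of the values are at most $8C_0\eta$.
\end{itemize}
All agents end with the same point, whose $x$-block we call $\hat x$.

\begin{defi}
A random point $\hat x$ is \emph{$\eps$-stationary} if $\E\|\nabla\Phi(\hat x)\|^2\le\eps^2$. It is \emph{$(\eps,\delta)$-stationary} if $\Pr(\|\nabla\Phi(\hat x)\|>\eps)\le\delta$.
\end{defi}

The complexity is expressed through a search cost and a validation cost:
\begin{equation}\label{eq:SV}
\cS=N_g+\eps^{-2}\big(N_f+\min\{N_d,\ N_h+N_t\}\big),\qquad \cV=N_f+N_g+\min\{N_d,N_h\}.
\end{equation}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:smooth}, \ref{as:net} and \ref{as:noise} hold, and let $\eps\in(0,1]$ and $\delta\in(0,1/4]$. There are $\alpha=\Theta(1)$ and $\eta=\Theta(\eps)$ with the following properties.
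\begin{enumerate}
\item[(a)] Rule A returns an $\eps$-stationary point. It always uses $\cO(\eps^{-2}+\cS/n)$ oracle calls per agent and $\cO(\tau\eps^{-2})$ rounds.
\item[(b)] Rule B returns an $(\eps,\delta)$-stationary point. The expected numbers of oracle calls per agent and of rounds are, respectively,
\[
\cO\Big(\eps^{-2}+\log\frac1\delta+\frac{\cS+\cV\log(1/\delta)}{n}\Big)\qquad\text{and}\qquad\cO\Big(\tau\Big(\eps^{-2}+\log\frac1\delta\Big)\Big).
\]
\end{enumerate}
\end{theorem}

In the next theorem an algorithm may be centralized and randomized. It chooses adaptively which agent to call, at which point, and when to stop. One call may even return the values, gradients and full Hessians of both sample functions at the query point.

\begin{theorem}\label{thm:lower}
Fix the moment orders and the constants of Assumption~\ref{as:smooth}, with $L_{g,1}>\mu_g$. There is $C$ such that the following holds for all networks, all noise levels, $\eps\le1/C$ and $\delta\in(0,1/4]$. Suppose an algorithm returns an $(\eps,\delta)$-stationary point on every instance, of any dimension, that satisfies Assumptions~\ref{as:smooth} and \ref{as:noise}. Then its worst-case expected number of calls, summed over the agents, is $\Omega(\eps^{-2}+\cS)$. If $\cV\ge C$, this number is
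\[
\Omega\big(\eps^{-2}+\cS+\cV\log(1/\delta)\big).
\]
The bound $\Omega(\eps^{-2}+\cS)$ also holds for finding $\eps$-stationary points.
\end{theorem}

Since $\eps^2\cS\le2\cV$, the two theorems match up to constants whenever $n\le1+\eps^2\cS$ (and, for the confidence term, $\cV\ge C$). For fixed noise levels this range includes all $n=\cO(\eps^{-2})$, on every network.

\subsection{Consequences for the optimal exponent}
\begin{corollary}\label{cor:exponent}
In the setting of Theorem~\ref{thm:lower}, fix the noise levels and let $n=\cO(\eps^{-2})$. The optimal number of samples per agent for finding an $\eps$-stationary point is $\Theta(n^{-1}\eps^{-s^\star})$, where
\[
s^\star=\max\Big\{2+a,\quad 2+\min\{c,2b\},\quad 2+\frac{b}{\nu_h},\quad b\Big\}.
\]
In particular, $s^\star=4$ if and only if $\nu_f=\nu_h=2$ and $\nu_g\ge4/3$.
\end{corollary}
\begin{proof}
Insert \eqref{eq:N} into \eqref{eq:SV}. As $b/\nu_h<2b$, we have $\min\{2b,\max\{c,b/\nu_h\}\}=\max\{\min\{c,2b\},b/\nu_h\}$. Since $a,b,c\ge2$, the value $4$ occurs exactly when $a=c=2$ and $b\le4$.
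\end{proof}

None of the four terms is redundant. They are the strict maximum at $(a,b,c)=(3,2,2)$, $(2,2,3)$, $(2,5,3)$ and $(2,5,2)$, respectively. In the third case $s^\star=16/3$, while sampling $\nabla_yg$ afresh at each step would give the exponent $7$. Under finite variances,
\[
\cS=\frac{\sigma_f^2}{\eps^4}+\min\Big\{\frac{\sigma_g^2}{\eps^6},\ \frac{\sigma_h^2}{\eps^4}+\frac{\sigma_h\sigma_g}{\eps^3}\Big\}+\frac{\sigma_g^2}{\eps^2}.
\]
Thus, in the setting of \citet{chen23} with fixed noise levels, Theorem~\ref{thm:upper} replaces their $\cO(\eps^{-4}\log\frac1\eps)$ by $\cO(\eps^{-2}+n^{-1}\eps^{-4})$ samples and $\cO(\tau\eps^{-2})$ rounds. The same expected cost gives failure probability $\exp(-\eps^{-2})$.

\subsection{Proof sketch}
\subsubsection{Normalized steps}
Normalization keeps all agents within $\cO(\eta)$ of each other on every sample path. It also gives a descent inequality that is \emph{linear} in the estimation errors (Lemma~\ref{lem:descent}), so first moments suffice. Within a period of $m$ steps, the transport errors form a martingale. With $\hat N_g$ products per period, its size is about $\eta m\sigma_h\hat N_g^{-1/c}$. This explains the choice of $m$ and the terms $N_g+\eps^{-2}N_t$ in $\cS$.

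\subsubsection{A chain with two length scales}
The lower bound hides $R$ directions that must be found in order, and a call reveals the next one with probability $\omega$. The delicate term is $\eps^{-2}N_t$. To hide a direction from the Hessian oracle, we write it into $y^*(x)$ slowly, over a long distance $\ell'$. The objective must drop by about $\eps\ell'$ over that distance. However, $f$ is Lipschitz, so a signal of size $\eps$ in $y^*$ changes $\Phi$ by only $\cO(\eps)$. We therefore alternate two kinds of blocks. A short block has a slope that comes from $y^*$. It opens a long block, whose slope comes from $f$ directly and along which the next direction is written into $y^*$.

\section{Conclusion}
We determined the sample complexity of DSBO for arbitrary moment orders of its three oracles, and attained it with linear speedup and vector communication. The bounds are not claimed to be tight in the condition number or the other constants of Assumption~\ref{as:smooth}. Unlike MA-DSBO, our method uses minibatches, and it needs the noise parameters to size them. The additive cost of confidence is proved for the expected number of samples. Whether it also holds with a deterministic budget is left open.

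\appendix
\section{Analysis}
Lemmas~\ref{lem:reg}--\ref{lem:descent} hold on every sample path. Lemmas~\ref{lem:vbe}--\ref{lem:run} bound the errors in expectation and lead to Theorem~\ref{thm:upper}. Lemmas~\ref{lem:deriv}--\ref{lem:info} lead to Theorem~\ref{thm:lower}.

\subsection{Upper bound}
Let $\mu=\min\{\mu_g,1\}$. For a point $\theta$, write $G=\|\nabla\Phi(x)\|$, $Y=\|y-y^*(x)\|$ and $Z=\|z-z^*(x)\|$. We first collect the properties of the residual.

\begin{lemma}\label{lem:reg}
There are constants $\Lambda,C_1\ge1$ such that $D_i,y^*,z^*,\nabla\Phi$ are $\Lambda$-Lipschitz and, with $\tilde D^z=D^z(x,y^*(x),z)$,
\begin{gather*}
\ip{D^y(\theta)}{y-y^*(x)}\ge\mu Y^2,\quad\|D^y(\theta)\|\le\Lambda Y,\qquad
\ip{\tilde D^z}{z-z^*(x)}\ge\mu Z^2,\quad\|\tilde D^z\|\le\Lambda Z,\\
\|D^z(\theta)-\tilde D^z\|\le\Lambda Y,\qquad\|D(\theta)-(\nabla\Phi(x),0,0)\|\le\Lambda(Y+Z),\qquad G\le C_1\|D(\theta)\|.
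\end{gather*}
\end{lemma}
\begin{proof}
Each term of \eqref{eq:D} is Lipschitz or a product of bounded Lipschitz maps. The map $z^*$ is also such a product, since inversion is $\mu_g^{-2}$-Lipschitz on matrices $\succeq\mu_gI$. By Lemma~\ref{lem:hyper} and $\Pi z^*=z^*$, we have $D(x,y^*(x),z^*(x))=(\nabla\Phi(x),0,0)$. This gives the Lipschitz continuity of $\nabla\Phi$ and all bounds involving $\Lambda$.

The first inequality is strong convexity. With $H=\nabla^2_yg(x,y^*(x))$,
\[
\tilde D^z=L_{g,1}(z-z^*)-(L_{g,1}I-H)(\Pi z-z^*).
\]
Since $\|L_{g,1}I-H\|\le L_{g,1}-\mu$ and $\|\Pi z-z^*\|\le Z$, we get $\ip{\tilde D^z}{z-z^*}\ge\mu Z^2$. The last claim follows by combining $\mu Y\le\|D^y\|$, $\mu Z\le\|D^z\|+\Lambda Y$ and $G\le\|D^x\|+\Lambda(Y+Z)$.
\end{proof}

From now on, $\gamma=\mu/(4\Lambda)$ and $\alpha=\gamma/(2\Lambda)$.

\begin{lemma}\label{lem:dir}
If $\ip{u}{v}\ge\mu\|v\|^2$ and $\|u\|\le\Lambda\|v\|$, then $\ip{v}{\dir(d)}\ge\gamma\|v\|-\frac4\mu\|d-u\|$ for every $d$.
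\end{lemma}
\begin{proof}
If $\|d-u\|<\mu\|v\|/2$, then $\ip vd\ge\mu\|v\|^2/2>0$ and $\|d\|\le2\Lambda\|v\|$, so $\ip v{\dir(d)}\ge\gamma\|v\|$. Otherwise the right-hand side is at most $-\|v\|$.
\end{proof}

Next we bound the consensus error.

\begin{lemma}\label{lem:mix}
The matrix $M$ preserves averages, and the graph has diameter at most $\tau$. For any vectors $v_1,\dots,v_n$ and $v_0$,
\begin{equation}\label{eq:mix}
\sum_i\Big\|\sum_jM_{ij}v_j-\bar v\Big\|\le\frac1{2n}\sum_j\|v_j-v_0\|.
\end{equation}
In Algorithm~\ref{alg:main}, $\sum_i\|\theta_{i,k}-\bar\theta_k\|\le2\eta$ and $\|\theta_{i,k+1}-\theta_{i,k}\|\le6\eta$.
\end{lemma}
\begin{proof}
$M$ is symmetric and $M\mathbf 1=\mathbf 1$. For $\rho>0$ we have $|T_\tau|\le1$ on $[-1,1]$ and
\[
T_\tau(1/\rho)=\cosh\big(\tau\operatorname{artanh}\sqrt{1-\rho^2}\big)\ge\tfrac12e^{\tau\sqrt{1-\rho}}\ge2n^2 .
\]
Hence $|M_{ij}-1/n|\le1/(2n^2)$, which also holds when $\rho=0$. So a polynomial in $W$ of degree at most $\tau$ has only positive entries, and this bounds the diameter. The identity $\sum_jM_{ij}v_j-\bar v=\sum_j(M_{ij}-1/n)(v_j-v_0)$ gives \eqref{eq:mix}.

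Before mixing, each agent moves by at most $2\eta$. Thus \eqref{eq:mix} with $v_0=\bar\theta_k$ yields
\[
\sum_i\|\theta_{i,k+1}-\bar\theta_{k+1}\|\le\frac12\sum_i\|\theta_{i,k}-\bar\theta_k\|+\eta ,
\]
and the bound $2\eta$ follows by induction. Together with $\|\bar\theta_{k+1}-\bar\theta_k\|\le2\eta$, it gives the bound $6\eta$.
\end{proof}

\begin{lemma}\label{lem:descent}
Let $e_k=\frac1n\sum_i\|d_{i,k}-D(\bar\theta_k)\|$. Then $\sum_{k<K}\|D(\bar\theta_k)\|\le C\big(\eta^{-1}+K\eta+\sum_{k<K}e_k\big)$.
\end{lemma}
\begin{proof}
Let $G_k,Y_k,Z_k$ be the values of $G,Y,Z$ at $\bar\theta_k$. The point $\bar\theta_k$ moves by the average of the local steps. In particular $\|\bar x_{k+1}-\bar x_k\|\le\alpha\eta$, so $y^*$ and $z^*$ move by at most $\Lambda\alpha\eta=\gamma\eta/2$.

Apply Lemma~\ref{lem:dir} to each agent's direction, with $(u,v)$ equal to $(D^y,y-y^*)$, $(\tilde D^z,z-z^*)$ and $(\nabla\Phi,\nabla\Phi)$ at $\bar\theta_k$. Expanding the squares, and using Lemma~\ref{lem:reg} and the smoothness of $\Phi$, we get
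\begin{align*}
\tfrac12Y_{k+1}^2-\tfrac12Y_k^2&\le-\tfrac{\gamma\eta}2Y_k+\tfrac{4\eta}\mu e_k+2\eta^2,\\
\tfrac12Z_{k+1}^2-\tfrac12Z_k^2&\le-\tfrac{\gamma\eta}2Z_k+\tfrac{4\eta}\mu(e_k+\Lambda Y_k)+2\eta^2,\\
\Phi(\bar x_{k+1})-\Phi(\bar x_k)&\le-\alpha\gamma\eta G_k+\tfrac{4\alpha\eta}\mu(e_k+\Lambda Y_k+\Lambda Z_k)+\tfrac\Lambda2\eta^2 .
\end{align*}
We have $Y_0\le\Delta/\mu$, $Z_0\le L_{f,0}/\mu$ and $\Phi(0)-\inf\Phi\le\Delta$. Summing the three inequalities over $k$, in this order, bounds $\sum Y_k$, then $\sum Z_k$, then $\sum G_k$ by the claimed quantity. Finally, $\|D(\bar\theta_k)\|\le G_k+\Lambda(Y_k+Z_k)$.
\end{proof}

The following inequality replaces the usual variance calculation.

\begin{lemma}\label{lem:vbe}
Let $\nu\in(1,2]$. If $X_1,X_2,\dots$ are at most $N$ vector martingale differences with $\E\|X_l\|^\nu\le\sigma^\nu$, then $\E\|\frac1N\sum_lX_l\|\le2\sigma N^{-(\nu-1)/\nu}$.
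\end{lemma}
\begin{proof}
For real martingale differences, $\E|\sum_lX_l|^\nu\le2\sum_l\E|X_l|^\nu$ \citep[Theorem 2]{vbe65}. Apply this to $\ip{u}{X_l}$ and integrate over a standard Gaussian vector $u$. Since $\E_u|\ip uv|^\nu$ is a fixed multiple of $\|v\|^\nu$, the same inequality holds for vectors. Jensen's inequality concludes.
\end{proof}

\begin{lemma}\label{lem:oracle}
Let $\zeta_{i,k}=s_{i,k}-D_i(\theta_{i,k})$. For every $k$ and every fixed set $I$ of agents, $\E\|\frac1n\sum_{i\in I}\zeta_{i,k}\|\le C\eta$. The same bound holds in a test of any fixed point.
\end{lemma}
\begin{proof}
Order the samples by step, then by agent, then within a batch. We bound each source of error by Lemma~\ref{lem:vbe}, with $N$ equal to $n$ times the batch size.

The error in $F$ contributes at most $2\sigma_f\hat N_f^{-1/a}=2\eta$. If $H$ is built from products, its error contributes at most $2\eta L_{f,0}/\mu_g$. If it is built from differences, its noise contributes at most $4\sigma_g\hat N_d^{-1/b}/\eta=4\eta$, and its bias is at most $\frac12L_{g,2}\eta(L_{f,0}/\mu_g)^2$. At the step $k_0=m\lfloor k/m\rfloor$, the $y$-block contributes at most $2\sigma_g\hat N_g^{-1/b}=2\eta$. This covers tests and the case $k=k_0$.

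Let $k>k_0$. Then $m\ge2$, so $m\sigma_h\le\hat N_g^{1/c}$. Consider a transport sample of agent $i$ at a step $t\in(k_0,k]$. Write $v'=w_{i,t}-w_{i,t-1}$ and $\tilde w=w_{i,t-1}+Uv'$. The error of this sample is the $y$-block of $X+X'$, where
\[
X=\big(\nabla^2g_i(\tilde w;\xi)-\nabla^2g_i(\tilde w)\big)v',\qquad X'=\nabla^2g_i(\tilde w)v'-\big(\nabla g_i(w_{i,t})-\nabla g_i(w_{i,t-1})\big).
\]
The points $w_{i,t-1},w_{i,t}$ are determined by the samples of earlier steps. So the $X$ are martingale differences by unbiasedness, and the $X'$ are martingale differences by the fundamental theorem of calculus. By Lemma~\ref{lem:mix}, $\E\|X\|^{\nu_h}\le(6\eta\sigma_h)^{\nu_h}$ and $\|X'\|\le36L_{g,2}\eta^2$.

There are at most $N=mn\lceil\hat N_g/(mn)\rceil\ge\max\{\hat N_g,m\}$ such samples. Each enters $\frac1n\sum_{i\in I}(\zeta^y_{i,k}-\zeta^y_{i,k_0})$ with weight $m/N$. The expected norm of this vector is therefore at most
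\[
12\eta\,m\sigma_hN^{-1/c}+72L_{g,2}\eta^2mN^{-1/2}\le12\eta+72L_{g,2}\eta^2\sqrt K\le C\eta.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:run}
There is a constant $C_0\ge1$ such that the output $\theta$ of Algorithm~\ref{alg:main} satisfies $\E\|D(\theta)\|\le C_0\eta$. Moreover, a test of any fixed $\theta$ satisfies $\E\big|\|\bar s\|-\|D(\theta)\|\big|\le C_0\eta$.
\end{lemma}
\begin{proof}
The second claim follows from Lemma~\ref{lem:oracle}. For the first, note that $\bar d_k=\bar s_k$ by induction, and put $E_k=\frac1n\sum_i\|d_{i,k}-\bar s_k\|$, so that $E_{-1}=0$. By \eqref{eq:mix} with $v_0=\bar s_{k-1}$,
\[
E_k\le\frac12E_{k-1}+\frac1{2n^2}\sum_i\|s_{i,k}-s_{i,k-1}\|.
\]
Lemma~\ref{lem:oracle} with $I=\{i\}$ gives $\E\|\zeta_{i,k}\|\le Cn\eta$. For $k\ge1$ we have $\|s_{i,k}-s_{i,k-1}\|\le6\Lambda\eta+\|\zeta_{i,k}\|+\|\zeta_{i,k-1}\|$, and hence $\E E_k\le\frac12\E E_{k-1}+C\eta$. Also $\E E_0\le C$, because $\frac1n\sum_i\|D_i(0)\|\le L_{f,0}+\Delta$.

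Since $e_k\le E_k+\|\bar\zeta_k\|+2\Lambda\eta$, we obtain $\sum_{k<K}\E e_k\le C(1+K\eta)$. Lemma~\ref{lem:descent} and $K\ge\eta^{-2}$ now give $\frac1K\sum_{k<K}\E\|D(\bar\theta_k)\|\le C\eta$. Replacing $\bar\theta_k$ by $\theta_{1,k}$ costs at most $2\Lambda\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $\eta=\eps/(12C_0C_1)$, so that $\hat N_\bullet=\Theta(N_\bullet)$.

\emph{Costs.} A run takes $\cO(\tau K)$ rounds and a test takes $\cO(\tau)$ rounds. A test uses $\cO(1+\cV/n)$ calls per agent, and a run uses
\[
\cO\Big(K+\frac Kn\Big(N_f+\min\{N_d,N_h\}+\frac{N_g}m\Big)\Big).
\]
The definition of $m$ gives $K/m\le1+K\min\{1,2\sigma_h\hat N_g^{-1/c}\}$. Since $1-1/c=1/\nu_h$, it follows that $KN_g/m=\cO(N_g+K\min\{N_g,N_t\})$. As $N_g\le N_d$, a run uses $\cO(\eps^{-2}+\cS/n)$ calls per agent. Note also that $\cV\le\cS$.

\emph{Rule A.} Let $\theta^1,\theta^2$ be the two outputs. Let $S_j$ be the larger test value of $\theta^j$, and let $\epsilon_{j1},\epsilon_{j2}$ be the absolute errors of its two tests. Then $\|D(\theta^j)\|\le S_j+\min_l\epsilon_{jl}$, so the returned point satisfies
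\[
\|D(\hat\theta)\|\le\sqrt{S_1S_2}+\sqrt{\epsilon_{11}\epsilon_{12}}+\sqrt{\epsilon_{21}\epsilon_{22}} .
\]
The variables $S_1,S_2$ are independent with means at most $3C_0\eta$. Given $\theta^j$, the errors $\epsilon_{j1},\epsilon_{j2}$ are independent with means at most $C_0\eta$. Minkowski's inequality gives $(\E\|D(\hat\theta)\|^2)^{1/2}\le5C_0\eta$, and Lemma~\ref{lem:reg} proves (a).

\emph{Rule B.} Call a test accurate if its error is at most $4C_0\eta$. Given the tested point, the tests are independent and each is accurate with probability at least $3/4$. By Hoeffding's inequality, more than half of the tests in trial $j$ are accurate, except with probability $\delta2^{-j}$. If such a trial returns its point, then some test is both accurate and at most $8C_0\eta$. Hence $\|\nabla\Phi(\hat x)\|\le12C_0C_1\eta=\eps$. The total failure probability is at most $\delta$.

By Markov's inequality, a run gives $\|D(\theta)\|\le4C_0\eta$ with probability at least $3/4$. Such a point is returned whenever more than half of its tests are accurate. So each trial stops the procedure with probability at least $1/2$, and trial $j$ is reached with probability at most $2^{1-j}$. In expectation there are $\cO(1)$ runs and $\cO(\log\frac1\delta)$ tests, which proves (b).
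\end{proof}

\subsection{Lower bound}
We use a zero-chain \citep{carmon20} whose next link is isolated by a smooth indicator and shown only with small probability \citep{arjevani23}. Instance I below is of that single-level type. Instance II moves the link to the lower level behind a cutoff, as \citet{gu26} do for first-order oracles. Instance III is the construction with two scales. In this subsection $C'$ denotes absolute constants.

Fix a smooth nondecreasing $\psi$ with $\psi=0$ on $(-\infty,1/4]$ and $\psi=1$ on $[1/2,\infty)$. In any dimension, put
\[
\varphi(v)=\sqrt{1+\|v\|^2},\qquad\pi(v)=\nabla\varphi(v)=v/\varphi(v),\qquad\chi(v)=\big(1-\psi(\|v\|^2/4)\big)v .
\]
The maps $\pi,\chi$ and their first three derivatives are bounded by $C'$. Moreover $\|\pi\|<1$, and $\chi(v)=v$ for $\|v\|\le1$.

Let $\lambda>0$, $0<\ell\le\ell'$ and $R\ge1$, and let $u_1,\dots,u_R\in\R^{d_0}$ be unit vectors. The upper variable $x=(x_1,x_1',\dots,x_{R-1},x_{R-1}',x_R)$ has blocks in $\R^{d_0}$. Define
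\[
t_j=\ip{u_j}{\pi(x_j/\ell)},\qquad r_j=\ip{u_j}{\pi(x_j'/\ell')},\qquad r_0=1 .
\]
Let $\Phi=\sum_{j=1}^R\Phi_j+\sum_{j=1}^{R-1}\Phi_j'$, where
\[
\Phi_j=\lambda\ell\big[\varphi(x_j/\ell)-4\psi(r_{j-1})^2(1+t_j)\big],\qquad
\Phi_j'=\lambda\ell'\big[\varphi(x_j'/\ell')-4\psi(t_j)^2(1+r_j)\big].
\]
To isolate the next link, set $\Sigma_j=\sum_{l=j}^{R-1}(8r_l-1)_+^4$ and $\beta_j=\psi(r_{j-1})(1-\psi(\Sigma_j))$, and define
\[
P=\sum_{j=1}^R\beta_ju_j,\qquad Q=\sum_{j=1}^R\beta_j\pi(x_j/\ell),\qquad h=\ip PQ,\qquad\Phi^\circ=\Phi+4\lambda\ell h .
\]

\begin{lemma}\label{lem:deriv}
We have $h=\sum_j\beta_j^2t_j$ and $\|P\|,\|Q\|,|h|\le1$. These maps are $C^3$. For $l\le3$, the $l$-th derivative of $P$ is bounded by $C'(\ell')^{-l}$, and those of $Q$ and $h$ by $C'\ell^{-l}$. Furthermore,
\begin{gather*}
\|\nabla\Phi\|\le C'\lambda\Big(1+\frac{\ell'}\ell\sqrt{R-1}\Big),\qquad
\|\nabla^2\Phi\|\le\frac{C'\lambda}\ell\Big(1+\frac{\ell'}\ell\min\{1,R-1\}\Big),\\
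\Phi(0)-\inf\Phi\le C'\lambda\big(\ell+\ell'(R-1)\big),
\end{gather*}
and the same three bounds hold for $\Phi^\circ$.
\end{lemma}
\begin{proof}
The function $\beta_j$ is $C^3$. It vanishes with its derivatives outside $O_j=\{r_{j-1}>1/4,\ \Sigma_j<1/2\}$. These sets are disjoint, because $r_{j'-1}>1/4$ with $j'>j$ forces $\Sigma_j>1$. So at each point at most one index contributes to $P$, $Q$ and their derivatives. This gives the formula for $h$ and the bounds by $1$.

On $O_j$, the gradient of $\Sigma_j$ with respect to $r$ has norm $32(\sum_{l\ge j}(8r_l-1)_+^6)^{1/2}\le32$. Its second and third derivatives are diagonal with bounded entries. The map $x\mapsto(r_1,\dots,r_{R-1})$ acts blockwise, so its $l$-th derivative has norm at most $C'(\ell')^{-l}$ for $1\le l\le3$. The chain and product rules give the bounds for $P,Q,h$.

The gradient and Hessian of $\Phi_j$ are bounded by $C'\lambda$ and $C'\lambda/\ell$. Those of $\Phi_j'$ are bounded by $C'\lambda\ell'/\ell$ and $C'\lambda\ell'/\ell^2$. Different $\Phi_j$ involve disjoint blocks, and so do different $\Phi_j'$. Finally, each square bracket is at most $1$ at the origin and at least $-7$ everywhere. This proves the bounds for $\Phi$, and the term $4\lambda\ell h$ only changes $C'$.
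\end{proof}

The hypergradient stays large until the end of the chain is reached.

\begin{lemma}\label{lem:large}
If $t_R\le1/2$, then $\|\nabla\Phi(x)\|\ge\lambda/8$.
\end{lemma}
\begin{proof}
Let $t$ be the first of $t_1,r_1,t_2,\dots,t_R$ that is at most $1/2$, and let $u,\pi,\varphi$ be the quantities of its block. Its predecessor (possibly $r_0$) exceeds $1/2$, and every product term in $\Phi$ is nonincreasing in $t$. So the gradient in this block is $\lambda v$, where $v=\pi-\vartheta(u-t\pi)/\varphi$ for some $\vartheta\ge4$. Since $1-t^2\ge1-\|\pi\|^2=\varphi^{-2}$,
\[
\ip{v}{\pi-u}=1-\varphi^{-2}-t+\frac\vartheta\varphi\big(1-t^2-t\varphi^{-2}\big)\ge\frac12-\varphi^{-2}+2\varphi^{-3}\ge\frac14 .
\]
For the last step, consider $\varphi\le2$ and $\varphi\ge2$ separately. Now use $\|\pi-u\|\le2$.
\end{proof}

Call $x$ \emph{$J$-blind} if all $t_j$ and $r_j$ with $j>J$ are below $1/8$. This is an open condition.

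\begin{lemma}\label{lem:blind}
Near a $J$-blind point, replacing any of $u_{J+1},\dots,u_R$ by zero does not change $\Phi^\circ$, $Q$, or any summand of $\Phi$ other than $\Phi_{J+1}$. Replacing any of $u_{J+2},\dots,u_R$ by zero does not change $P$ or $h$.
\end{lemma}
\begin{proof}
We may assume $J<R$. Before and after the replacement, $\psi(t_j)=\psi(r_j)=(8r_j-1)_+=0$ for $j>J$. Hence all $\beta_j$ are unchanged, with $\beta_{J+1}=\psi(r_J)$ and $\beta_j=0$ for $j>J+1$. This proves the claims for $P,Q,h$. The only remaining occurrence of $u_{J+1},\dots,u_R$ in $\Phi$ is the term $-4\lambda\ell\psi(r_J)^2t_{J+1}$ of $\Phi_{J+1}$. In $\Phi^\circ$ it cancels against $4\lambda\ell\beta_{J+1}^2t_{J+1}$.
\end{proof}

We now define three instances. Let $A\ge1$ be a large constant, and set
\[
\lambda=9\eps\le A^{-3},\qquad R=1+\lfloor1/(A\lambda\ell')\rfloor,\qquad\bar\mu=(\mu_g+L_{g,1})/2 .
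\]
All agents have the same distribution. A sample is a coin $\xi\sim\mathrm{Bernoulli}(\omega)$, where $\omega=\min\{1,C_2/N_*\}$ for a constant $C_2\ge1$. The lower level is
\[
g(x,y;\xi)=\bar\mu\Big(\frac12\|y\|^2-\frac\xi\omega\Gamma(x,y)\Big),
\]
with $y\in\R$ in Instances I and II, and $y\in\R^{d_0}$ in Instance III. The remaining data are as follows.
\begin{center}\small
\begin{tabular}{cccccc}
\toprule
& $\ell$ & $\ell'$ & $f(x,y;\xi)$ & $\Gamma(x,y)$ & $N_*$\\
\midrule
I & $A^2\lambda$ & $\ell$ & $\Phi^\circ-4\lambda\ell h\,\xi/\omega$ & $0$ & $N_f$\\
II & $A^2\lambda$ & $\ell$ & $\Phi^\circ-4y/A$ & $A\lambda\ell^2\chi(y/\ell)h$ & $\min\{N_d,N_h\}$\\
III & $1$ & $\max\{1,(N_g/N_h)^{1/c}\}$ & $\Phi^\circ-4\ip{\chi(y)}Q/A$ & $A\lambda\ell'\ip{\chi(y/\ell')}P$ & $N_g$\\
\bottomrule
\end{tabular}
\end{center}
The \emph{null version} of an instance is the noiseless problem obtained by always setting $\xi=0$.

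\begin{lemma}\label{lem:valid}
For suitable constants $A$ and $C_2$, the three instances and their null versions satisfy Assumptions~\ref{as:smooth} and \ref{as:noise}. In each of the three instances, $f(x,y^*(x))=\Phi(x)$.
\end{lemma}
\begin{proof}
We have $\lambda\ell'(R-1)\le1/A$. In I and II, this gives $\lambda\sqrt{R-1}\le A^{-3/2}$, and $\lambda/\ell=A^{-2}$. In III, use $\ell=1$ and $\sqrt{R-1}\le R-1$. In all cases the three displayed bounds of Lemma~\ref{lem:deriv} are at most $C'/A$. Hence $\|\nabla f\|,\|\nabla^2f\|\le C'/A$, also in the null versions.

The first three derivatives of $\Gamma$ are bounded by $C'$ times
\begin{equation}\label{eq:Gamma}
A^3\lambda^2,\quad A\lambda,\quad 1/A\qquad\text{in II};\qquad\qquad A\lambda,\quad A\lambda/\ell',\quad A\lambda/(\ell')^2\qquad\text{in III}.
\end{equation}
All six numbers are at most $1/A$. Since $\mu_g<\bar\mu<L_{g,1}$, the conditions on $f$ and $g$ hold when $A$ is large.

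By strong convexity, $y^*$ is the unique solution of $y=\nabla_y\Gamma$. It equals $0$ in I, $A\lambda\ell h$ in II and $A\lambda P$ in III, because at these points every argument of $\chi$ has norm at most $1$. In each case $f(x,y^*(x))=\Phi^\circ-4\lambda\ell h=\Phi$. In the null versions, $y^*=0$ and the objective is $\Phi^\circ$. So the initial gap is at most $C'/A\le\Delta$.

It remains to check the moments. There is no noise if $\omega=1$. In general $\E|\xi/\omega-1|^\nu\le2\omega^{1-\nu}$. So a derivative of norm at most $B$, multiplied by $\xi/\omega$, obeys the moment bound $\sigma^\nu$ as soon as $\omega\ge(2B/\sigma)^{\nu/(\nu-1)}$. With $A$ now fixed, it suffices in I that $\omega\ge C/N_f$. By \eqref{eq:Gamma}, it suffices in II that $\omega\ge C/N_d$ and $\omega\ge C/N_h$. In III, it suffices that $\omega\ge C/N_g$ and $\omega\ge C/((\ell')^cN_h)$, and we have $(\ell')^cN_h\ge N_g$. A large $C_2$ meets all of these conditions.
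\end{proof}

\begin{lemma}\label{lem:info}
Let $T$ be the worst-case expected number of calls of an algorithm as in Theorem~\ref{thm:lower}. For the parameters of each of the three instances, $T\ge R/(16\omega)$. If $\omega\le1/2$, then also $T\ge\log(1/\delta)/(32\omega)$.
\end{lemma}
\begin{proof}
Assume $T<\infty$ and let $N=\lfloor8T\rfloor$. By Markov's inequality, on every admissible instance the algorithm stops within $N$ calls with probability at least $7/8$. Take $d_0=\lceil128\log(16R(N+1))\rceil$, and draw $u_1,\dots,u_R$ independently and uniformly from $\{\pm d_0^{-1/2}\}^{d_0}$. Let $\xi_l$ be the coin of call $l$, and let $J_l=\xi_1+\dots+\xi_l$.

Consider an auxiliary run with the same seed and coins, in which call $l$ is answered with $u_j$ replaced by zero for all $j>J_l$. For $l\le N+1$, let $x^l$ be the $x$-part of its $l$-th query, or its output if it has already stopped. Given the seed and the coins, $x^l$ depends only on the $u_j$ with $j\le J_{l-1}$. Hoeffding's inequality gives $\Pr(\ip{u_j}{v}\ge1/8)\le e^{-d_0/128}$ for any fixed $\|v\|\le1$. By a union bound, the event
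\[
\mathcal E=\{x^l\text{ is $J_{l-1}$-blind for all }l\le N+1\}
\]
has probability at least $7/8$, conditionally on any values of the coins.

When $\xi_l=0$, the sample functions depend on the $u_j$ only through $\Phi^\circ$ and $Q$. When $\xi_l=1$, they also involve $P$ or $h$, but then $J_l=J_{l-1}+1$. So on $\mathcal E$, Lemma~\ref{lem:blind} and induction show that the true and auxiliary runs coincide through $N$ calls. If, in addition, the algorithm stops within $N$ calls and $J_N<R$, its output has $t_R<1/8$. Then $\|\nabla\Phi\|\ge9\eps/8$ by Lemma~\ref{lem:large}, and the algorithm fails.

Since $\Pr(J_N\ge R)\le N\omega/R$, we get $1/4\ge\delta\ge3/4-N\omega/R$. This is the first claim.

For the second claim, condition on $\xi_1=\dots=\xi_N=0$. The first $N$ true answers are then those of the null version, which is admissible. So the algorithm stops within $N$ calls with conditional probability at least $7/8$. Therefore $\delta\ge\frac34(1-\omega)^N\ge\frac34e^{-2\omega N}$. As $\delta\le1/4$, this gives $N\ge\log(1/\delta)/(4\omega)$.
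\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We have $1/\omega=\max\{1,N_*/C_2\}$ and $R\ge\max\{1,1/(A\lambda\ell')\}$. Applied to Instances I, II and III, Lemma~\ref{lem:info} gives
\[
T=\Omega\big(\eps^{-2}(1+N_f)\big),\qquad T=\Omega\big(\eps^{-2}\min\{N_d,N_h\}\big),\qquad T=\Omega\Big(N_g+\frac{N_g}{\eps\ell'}\Big).
\]
Note that $N_t=\eps N_h^{1/c}N_g^{1-1/c}$. If $N_g\le N_h$, then $N_t\le N_h$, so the second bound covers the minimum in \eqref{eq:SV}. If $N_g>N_h$, then $\min\{N_d,N_h\}=N_h$ and $N_g/(\eps\ell')=\eps^{-2}N_t$. In both cases $T=\Omega(\eps^{-2}+\cS)$.

The three values of $N_*$ sum to $\cV$. If $\cV\ge6C_2$, one instance has $\omega\le3C_2/\cV\le1/2$, and Lemma~\ref{lem:info} gives $T=\Omega(\cV\log(1/\delta))$. Finally, an $\eps$-stationary point is $(2\eps,1/4)$-stationary, and doubling $\eps$ changes $\cS$ by a constant factor.
\end{proof}

\section{Discussion}
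\subsection{Which products are needed}
MA-DSBO multiplies $\nabla^2g_i(w;\xi)$ only by vectors of the form $(0,z)$. Our transport step also uses vectors with a nonzero $x$-block, so it involves the transposed Jacobian $\nabla^2_{yx}g_i$. This is within Assumption 2.4 of \citet{chen23}, which bounds the variance of the whole Hessian. Our proof of the threshold $4/3$ relies on these products. If only the vectors $(0,z)$ are allowed, one can set $m=1$, and the same proof gives $\cO(\eps^{-2}(1+\cV/n))$ calls per agent under Rule A. For fixed noise levels, this still has the optimal exponent when $\nu_g\ge\min\{\nu_f,\nu_h\}$.

\subsection{Computational complexity}
A product of the joint Hessian with any vector costs a constant number of gradient evaluations \citep{pearl94}. If a gradient costs $\cO(p+q)$, the oracle calls of Rule A take $\cO((p+q)(\eps^{-2}+\cS/n))$ operations per agent. Batches can be averaged as they are drawn, and the output index can be chosen in advance. Each agent therefore keeps $\cO(p+q)$ numbers of state, as in MA-DSBO.

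\end{document}
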